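\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\poly}{poly}

\title{Online Active Regression with a Small-Memory Selector}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online active $\ell_p$ regression, data points in $\R^d$ arrive in a stream and each label must be requested on arrival or never. Known algorithms request a number of labels logarithmic in the condition number $\kappa$ of the stream, but they keep about $d^2$ numbers merely to decide which labels to request. We determine what happens when this decision is made with less memory, while the regression itself is solved with unlimited resources. For every $p\in[1,2]$ and every memory size from nearly linear up to $d^2/\poly\log\kappa$, the label complexity is
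\[
\kappa^{2p/(p+2)}\,\eps^{-\theta},\qquad \theta=2\text{ for }p=1,\quad \theta=1\text{ for }1<p\le2,
\]
up to $\poly(d)$ factors, logarithms and an arbitrarily small power of $\kappa$. The upper bound is a new way to overestimate online Lewis weights in nearly linear space. The lower bound holds for all randomized algorithms, on streams fixed in advance. We also show that the exponent of $\kappa$ does not improve when the solver may repeatedly overwrite the selector's memory, until it has sent nearly $d^2$ bits in total.
\end{abstract}

\section{Introduction}

Given $A\in\R^{n\times d}$ and $b\in\R^n$, the approximate $\ell_p$ regression problem asks for a vector $\tilde x$ with
\begin{equation}\label{eq:goal}
\norm{A\tilde x-b}_p^p\le(1+\eps)\min_x\norm{Ax-b}_p^p .
\end{equation}
In \emph{active regression} the rows of $A$ are free and each label $b_t$ must be paid for. Throughout, $p\in[1,2]$ is fixed, $\theta=2$ if $p=1$, and $\theta=1$ otherwise. When $A$ is known in advance, $\tilde\Theta(d\eps^{-\theta})$ labels are necessary and sufficient~\cite{CP19,CD21,PPP21,MMWY}.

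Chen, Li and Sun~\cite{CLS} studied the \emph{online} version, in which the rows arrive one at a time and each decision to query is final. Building on online row sampling~\cite{CMP,BDM}, they showed that the number of labels grows only by a factor logarithmic in $n$ and in the condition number $\kappa$. Their second concern was memory. The sampling probability of a row is its online Lewis weight, which depends on all earlier rows, and their compression lemma computes it in $\tilde\cO(d^2)$ space. Later algorithms~\cite{WY23,GKPZZ} also use quadratic working memory on dense rows.

Such an algorithm does two jobs. A \emph{selector} inspects every row and decides whether it should be labelled. A \emph{solver} fits a model to the labelled rows. Quadratic space is known to be necessary for solving a regression problem in a stream~\cite{CW09}, but this says nothing about the selector. The distinction matters because only the selector has to run where the data arrive. The selected rows are sent away for labelling in any case, and can be stored there.

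In this paper we ask whether the selector needs quadratic memory, and how many labels it costs to do without it.

\paragraph{Our Results.}
Here $\kappa$ is an $\ell_p$ condition number, made precise in Definition~\ref{def:adm}, and $\eta\in(0,1)$ is an arbitrary constant.
\begin{itemize}
\item A selector with $\tilde\cO(d)$ bits achieves \eqref{eq:goal} with $\tilde\cO((\sqrt d\,\kappa)^{2p/(p+2)}\eps^{-\theta})$ labels (Theorem~\ref{thm:upper}).
\item Every selector with at most $d^2/(\ln\kappa)^{7/\eta}$ bits needs $\Omega((\kappa/d)^{2p/(p+2)-\eta}\eps^{-\theta})$ labels (Theorem~\ref{thm:lower}).
\item Suppose that the solver may overwrite the $S$-bit memory of the selector $F$ times. If $(F+1)S\le d^2/(\ln\kappa)^{7/\eta}$, then even a $2$-approximation needs $(\kappa/d^2)^{2p/(p+2)-\eta}$ labels (Theorem~\ref{thm:feedback}).
\end{itemize}
Thus the space used in~\cite{CLS} to compute sampling probabilities is optimal up to logarithmic factors. Just below it, the dependence on the condition number jumps from $\log\kappa$ to $\kappa$ for least squares and to $\kappa^{2/3}$ for $\ell_1$ regression. It then stays there all the way down to nearly linear memory. To our knowledge, no trade-off between selector memory and labels was known for any $p$.

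The closest earlier lower bounds concern algorithms that must themselves output a solution. Following Raz~\cite{Raz}, memory lower bounds for real linear problems were given in~\cite{DKS,SSV}. Recent preprints of OpenAI~\cite{OAI} show that $o(d^2)$ bits force $\Omega(d\log(1/\gamma))$ noiseless Gaussian samples for precision $\gamma$. For convex feasibility, Blanchard~\cite{Bla} used nested layers of random subspaces to prove query bounds polynomial in the precision, for randomized algorithms with memory below $d^{5/4}$; see also~\cite{YB}. We take the idea of nesting from~\cite{Bla}. Paying for a memory state with a high moment, and propagating a bound on local mass through the stream, are ideas from the line of work~\cite{SSV,OAI}. Our exponent requires a version of that step which is sharp for observations of small codimension (Lemma~\ref{lem:message}). We must also deal with the fact that a selector outputs no estimate, and with a solver that knows the whole past and can advise it.

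\section{Preliminaries}

\paragraph{Notation.}
The rows of $A$ are $a_1,\dots,a_n$, viewed as column vectors, and $A^{(T)}$ consists of the first $T$ rows. A norm without a subscript is Euclidean. For a subspace $V$, we write $P_V$ for the orthogonal projection onto $V$ and $N(0,I_V)$ for the standard Gaussian law on $V$. The letters $c,C$ denote positive constants that may change from line to line, and $\tilde\cO$ hides powers of $\log(n\kappa/\eps)$.

\paragraph{The model.}
We normalize the stream so that its first $d$ rows have unit scale.

\begin{definition}\label{def:adm}
A matrix $A\in\R^{n\times d}$ is \emph{$\kappa$-admissible} if the smallest singular value of $A^{(d)}$ is at least $1$ and $\sum_t\norm{a_t}^p\le\kappa^p$.
\end{definition}

The quantity $(\sum_t\norm{a_t}^p)^{1/p}$ is within a factor $d$ of $\max_{\norm x=1}\norm{Ax}_p$. The online condition number $\norm A_2\max_T\norm{(A^{(T)})^\dagger}_2$ of an admissible matrix is at most $\kappa$. Hence $\tilde\cO(d\eps^{-\theta})$ labels suffice with $\tilde\cO(d^2)$ memory~\cite{CLS,WY23}.

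\begin{definition}\label{def:alg}
An \emph{$S$-bit selector} has a state in $\{0,1\}^S$. On seeing $a_t$, it decides whether to select the row and moves to a new state. Both are arbitrary measurable functions of $t$, $a_t$, the current state and a random string, which is not charged to the memory. The \emph{solver} receives each selected row, its label and an arbitrary note from the selector, and outputs $\tilde x$ at the end. Both know $n,d,\kappa,\eps$.

The pair is \emph{$(\kappa,\eps)$-correct} if \eqref{eq:goal} holds with probability at least $0.99$ for every $\kappa$-admissible $A$ and every $b$. Its \emph{label complexity} is the supremum, over these inputs, of the expected number of selected rows.
\end{definition}

As in~\cite{CLS}, the selection does not depend on the labels. Section~\ref{sec:feedback-statement} lifts this restriction.

\paragraph{Lewis weights.}
The $\ell_p$ Lewis weights $w_t(A)$ are zero on zero rows, and otherwise are the unique positive solution of
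\[
w_t^{2/p}=a_t^\top\Big(\sum_{s:\,a_s\ne0} w_s^{1-2/p}a_sa_s^\top\Big)^\dagger a_t ;
\]
see~\cite{CP15}. The online Lewis weight of $a_t$ is $w_t(A^{(t)})$. We use the following known sampling theorem. It is classical for $p=2$~\cite{DMMS}. For $p<2$ it goes back to~\cite{CD21,PPP21,MMWY}, and the form with independent sampling from overestimates is the weak coreset theorem of~\cite{WY24}; compare~\cite[Section 5]{CLS}.

\begin{lemma}[Lewis weight sampling]\label{lem:sampling}
There is a constant $C$, depending only on $p$, with the following property. Let $0<\eps<1/2$ and $\beta= C\eps^{-\theta}\log^C(n/\eps)$. Keep each row of $[A\ b]$ independently with probability $p_t\ge\min\{1,\beta w_t(A)\}$ and multiply it by $p_t^{-1/p}$. With probability at least $0.995$, every minimizer of the sampled $\ell_p$ problem satisfies \eqref{eq:goal}.
\end{lemma}

\paragraph{Gaussian matrices.}
Let $G$ be a $k\times j$ matrix of independent standard Gaussians, with $k\ge j+4$. With probability at least $1-2e^{-u^2/2}$, all its singular values are within $\sqrt j+u$ of $\sqrt k$~\cite[Theorem II.13]{DS}. Also $\Pr\{\sigma_{\min}(G)^{-1}\ge u\,e\sqrt k/(k-j+1)\}\le u^{-(k-j+1)}$ for $u\ge1$~\cite[Proposition 10.4]{HMT}. Integrating this tail gives
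\begin{equation}\label{eq:negmoment}
\E\,\sigma_{\min}(G)^{-j}\le 2\,(2e/\sqrt k)^{j}\qquad\text{when }k\ge3j .
\end{equation}

\section{Algorithms and Main Results}

\subsection{A selector with nearly linear memory}

The selector keeps a few random vectors and runs gradient descent on them as if all labels were zero. They gradually become orthogonal to the directions that the stream has covered. If a new row is nearly orthogonal to all of them, this certifies that its leverage is small (Lemma~\ref{lem:certificate}). A similar novelty test is used as a heuristic in reinforcement learning~\cite{RND}.

For $p<2$ there is a circularity. The Lewis rescaling of a row depends on its weight, while a random sketch is reliable only on rows that do not depend on it. Algorithm~\ref{alg:selector} therefore uses one sketch for each dyadic weight, and the rows fed to a sketch are chosen by the preceding sketches alone.

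\begin{algorithm}[ht]
\caption{Selector for $p\in[1,2]$}\label{alg:selector}
\textbf{Initialize:} $\mu=(d/\kappa^p)^{2/(p+2)}$, $J=\lceil\log_2n\rceil$, $k_0=\Theta(\log n)$ a power of $4$, and $\beta$ as in Lemma~\ref{lem:sampling}. For $0\le j<J$ let $c_j=2^{j(2/p-1)}$, $\tau_j=2^{-2(j+1)/p}/10$ and $Y_j=Z_j$, where the $Z_j\in\R^{d\times k_0}$ have independent uniform entries $\pm k_0^{-1/2}$.
\begin{algorithmic}[1]
\For{each row $a_t$}
\State $j\gets0$
\While{$t>d$ and $j<J$ and $\mu\norm{a_t}^2\le\tau_j$}\Comment{$a_t$ \emph{visits} level $j$}
\State $y\gets Y_j^\top a_t$
\State $Y_j\gets Y_j-\mu c_j\,a_ty^\top$
\State \textbf{if} $\norm y^2>\tau_j$ \textbf{then break}\label{line:test}
\State $j\gets j+1$
\EndWhile
\State $\tilde w_t\gets2^{-j}$
\State Select $a_t$ with probability $\min\{1,\beta\tilde w_t\}$, with $j$ as the note
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
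Algorithm~\ref{alg:selector} uses $\cO(d\log^2n\log(n\kappa))$ bits and $\cO((n+\nnz(A))\log^2n)$ arithmetic operations. If $A$ is $\kappa$-admissible, then with probability at least $1-1/(200n)$,
\[
\tilde w_t\ge w_t(A^{(T)})\quad\text{for all }t\le T\le n,\qquad\text{and}\qquad\sum_t\tilde w_t=\cO\big((\sqrt d\,\kappa)^{\frac{2p}{p+2}}\log n\big).
\]
For $0<\eps<1/2$, together with the solver of Lemma~\ref{lem:sampling}, it is $(\kappa,\eps)$-correct with label complexity $\tilde\cO((\sqrt d\,\kappa)^{2p/(p+2)}\eps^{-\theta})$.
\end{theorem}

\subsection{The lower bound}

\begin{theorem}[Main result]\label{thm:lower}
For every $\eta\in(0,1)$ there is $C_\eta$ such that the following holds, with an absolute constant $c>0$. Let $\kappa\ge C_\eta d$, $0<\eps\le10^{-4}$, $n\ge\kappa\eps^{-\theta}$ and
\[
1\le S\le d^2/(\ln\kappa)^{7/\eta}.
\]
Every $(\kappa,\eps)$-correct algorithm with an $S$-bit selector has label complexity at least
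\[
c\,(\kappa/d)^{\frac{2p}{p+2}-\eta}\,\eps^{-\theta}.
\]
This holds even if the solver is given all of $A$ and the selector's random string.
\end{theorem}

For example, let $\kappa$, $1/\eps$ and $n$ be polynomial in $d$ and satisfy these conditions. For every memory size between $d^{1.01}$ and $d^{1.99}$, the optimal label complexity is then $\kappa^{2p/(p+2)}\eps^{-\theta}$ times a factor between $d^{-1-o(1)}$ and $d^{1/2+o(1)}$.

\subsection{Selectors with feedback}\label{sec:feedback-statement}

A small selector could be helped by the solver. In an algorithm \emph{with $F$ updates}, the selector sees the labels it requests. The solver sees the random string and every row, selected or not, once the decision on that row has been made. At most $F$ times, at moments of its choice between rows, the solver may replace the selector's state.

\begin{theorem}\label{thm:feedback}
For every $\eta\in(0,1)$ there is $C_\eta$ such that the following holds. Let $\kappa\ge C_\eta d^2$, $n\ge\kappa$, $S\ge d$ and
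\[
(F+1)\,S\le d^2/(\ln\kappa)^{7/\eta}.
\]
Every $(\kappa,1)$-correct algorithm with an $S$-bit selector and $F$ updates has label complexity at least $(\kappa/d^2)^{\frac{2p}{p+2}-\eta}$.
\end{theorem}

\begin{remark}
For $p=2$ and constant $\eps$, the threshold is optimal up to logarithmic factors. The algorithms of~\cite{JPW,CLS} read online leverage scores from a Johnson--Lindenstrauss sketch of $\tilde\cO(d)$ words, which changes only when a row is sampled. If the solver maintains such a sketch and sends it after every change, then $S$, $F$ and the number of labels are all $\tilde\cO(d)$.
\end{remark}

\section{Proofs of the Main Results}

Section~\ref{sec:upper} proves the upper bound. The idea of the lower bound is as follows. After the first $d$ rows, the stream lies in a hidden hyperplane. A row that leaves the hyperplane by a small amount $\gamma$ opens a new direction, so a correct algorithm has to label it. We order the stream so that a small selector cannot tell such a row from an ordinary one, and therefore has to label the ordinary rows too.

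The order is given by a tree of random subspaces, each of relative codimension about $1/m$ in its parent. A completed subtree, however long it is, improves the selector's precision only by a factor $\cO(\sqrt m)$. The tree has about $m^r$ leaves, but the past of each leaf consists of at most $r$ completed subtrees.

\subsection{Overestimating online Lewis weights}\label{sec:upper}

Part (i) of the next lemma is the usual potential argument for gradient descent~\cite{CLW}. Part (ii) runs the same argument backwards in time.

\begin{lemma}\label{lem:certificate}
Let $v_1,v_2,\ldots\in\R^d$ satisfy $\mu\norm{v_s}^2\le1$. Put $M_0=I$ and $M_s=(I-\mu v_sv_s^\top)M_{s-1}$. Then
\begin{itemize}
\item[(i)] $\sum_s\norm{M_{s-1}^\top v_s}^2\le d/\mu$;
\item[(ii)] $a^\top(I+\sum_{i\le s}v_iv_i^\top)^{-1}a\le\norm{M_s^\top a}^2+\mu\norm a^2$ for all $s$ and all $a\in\R^d$.
\end{itemize}
\end{lemma}
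\begin{proof}
For every vector $z$,
\begin{equation}\label{eq:contract}
\norm{(I-\mu v_sv_s^\top)z}^2\le\norm z^2-\mu(v_s^\top z)^2 .
\end{equation}
Applying this to the columns of $M_{s-1}$ and telescoping gives (i).

For (ii), put $z_s=a$ and $z_{i-1}=(I-\mu v_iv_i^\top)z_i$, so that $z_0=M_s^\top a$. Then $a=z_0+\sum_{i\le s}\xi_iv_i$ with $\xi_i=\mu v_i^\top z_i$, and \eqref{eq:contract} gives $\sum_i\xi_i^2\le\mu\norm a^2$. By Cauchy--Schwarz, for every $x$,
\[
(a^\top x)^2\le\big(\norm{z_0}^2+\mu\norm a^2\big)\Big(\norm x^2+\sum_{i\le s}(v_i^\top x)^2\Big).
\]
This is equivalent to (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Each of the first $d$ rows has norm at least $1$, so $\kappa^p\ge d$ and $\mu\le1$. For a level $j$, apply Lemma~\ref{lem:certificate} to the vectors $\sqrt{c_j}\,a_t$, where $a_t$ ranges over the rows visiting that level. This is allowed because $\mu c_j\norm{a_t}^2\le c_j\tau_j\le1$. Let $M_{j,t}$ be the product from the lemma just before $a_t$ arrives. In exact arithmetic, $Y_j=M_{j,t}Z_j$ at that moment.

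We store each entry of $Y_j$ with $\cO(\log(n\kappa))$ bits, so that one rounding has operator norm at most $\sqrt\mu/(2n)$. The updates are contractions, so $\norm{Y_j-M_{j,t}Z_j}_2\le\sqrt\mu/2$. For a visiting row, the computed $y$ is therefore within $\sqrt{\tau_j}/2$ of $Z_j^\top M_{j,t}^\top a_t$.

The set of rows visiting level $j$ is determined by $A$ and $Z_0,\dots,Z_{j-1}$. Hence the vectors $M_{j,t}^\top a_t$ are independent of $Z_j$. By the Johnson--Lindenstrauss lemma for random signs~\cite{Ach}, with probability at least $1-1/(200n)$ each $Z_j^\top$ preserves the squared norms of all its vectors within a factor $2$. On this event,
\begin{equation}\label{eq:test}
\norm y^2\le\tau_j\ \Longrightarrow\ \norm{M_{j,t}^\top a_t}^2\le\tfrac92\tau_j,\qquad\quad
\norm y^2>\tau_j\ \Longrightarrow\ \norm{M_{j,t}^\top a_t}^2\ge\tfrac18\tau_j .
\end{equation}

\emph{The weights are overestimates.} This is trivial for $T\le d$. Fix $T>d$, discard zero rows, and let $G=\sum_{s\le T}\tilde w_s^{1-2/p}a_sa_s^\top$. We claim that
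\begin{equation}\label{eq:onesided}
a_t^\top G^{-1}a_t\le\tilde w_t^{2/p}\qquad(t\le T).
\end{equation}
If $\tilde w_t=1$, this holds because $G\succeq a_ta_t^\top$. If $\tilde w_t=2^{-(j+1)}$, then $a_t$ passed the test at level $j$. Every visitor $a_s$ of that level has $\tilde w_s\le2^{-j}$, and so $\tilde w_s^{1-2/p}\ge c_j$. The first $d$ rows contribute at least $I$ to $G$. Lemma~\ref{lem:certificate}(ii) and \eqref{eq:test} now give $a_t^\top G^{-1}a_t\le\frac92\tau_j+\tau_j\le\tilde w_t^{2/p}$.

Inequality \eqref{eq:onesided} implies domination by a standard comparison~\cite{CLS,WY23}. Let $w_t=w_t(A^{(T)})$ and $\rho=\max_tw_t/\tilde w_t$. Then $\sum_sw_s^{1-2/p}a_sa_s^\top\succeq\rho^{1-2/p}G$, so $w_t^{2/p}\le\rho^{2/p-1}\tilde w_t^{2/p}$ for all $t$. Thus $\rho^{2/p}\le\rho^{2/p-1}$, that is, $\rho\le1$.

\emph{The sum of the weights.} The first $d$ rows and the rows reaching $j=J$ contribute at most $d+1$. A row that stops because $\mu\norm{a_t}^2>\tau_j$ has $\tilde w_t\le20\mu^{p/2}\norm{a_t}^p$. A row that stops at Line~\ref{line:test} of level $j$ has
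\[
c_j\norm{M_{j,t}^\top a_t}^2\ge c_j\tau_j/8\ge\tilde w_t/320 .
\]
By Lemma~\ref{lem:certificate}(i), such rows contribute at most $320d/\mu$ per level. Hence
\[
\sum_t\tilde w_t\le d+1+20\mu^{p/2}\kappa^p+320Jd/\mu ,
\]
and $\mu^{p/2}\kappa^p=d/\mu=(\sqrt d\,\kappa)^{2p/(p+2)}\ge d$. The selection coins do not affect the weights, so Lemma~\ref{lem:sampling} gives the last assertion.
\end{proof}

\subsection{A stream that hides a hyperplane}\label{sec:tree}

Fix integers $m,r\ge1$ and $k\ge256m$, and put
\[
\Delta=8\lfloor k/(256m)\rfloor,\qquad\alpha=\Delta/2 .
\]
Then $k/(64m)\le\Delta\le k/(32m)$, and $\alpha$ is an even integer.

The nodes of our tree are the tuples $(i_1,\dots,i_j)$ of nonnegative integers with $0\le j\le m$ and $i_1+\dots+i_j\le r$. The children of a tuple are its extensions by one entry. There are
\[
L=\binom{m+r}{r}
\]
leaves, which we number $1,\dots,L$ in lexicographic order. The root is assigned the space $\R^k$. Each child is assigned, independently, a uniformly random subspace of codimension $\Delta$ in the space of its parent. All these spaces have dimension at least $k/2\ge16\Delta$. Finally, each leaf $\ell$ draws an independent standard Gaussian vector $g_\ell$ from its space.

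For $x\in\R^k$, the \emph{tree stream of $x$} is the sequence of pairs $(g_\ell,g_\ell^\top x)$, $\ell=1,\dots,L$.

To measure how much a function $h:V\to[0,\infty)$ can be concentrated, define
\[
\norm h_V=\sup_{z\in V,\ t>0}\ t^\alpha\,\E_{g\sim N(0,I_V)}h(z+tg).
\]
This quantity is convex in $h$. Projections of isotropic Gaussians are isotropic, so $\norm{h\circ P_W}_V\le\norm h_W$ whenever $W\subseteq V$ and $h$ is defined on $W$.

\begin{lemma}[Main lemma]\label{lem:main}
There is an absolute constant $C_1\ge2$ with the following property. Let a deterministic machine with $S\le\Delta^2$ bits of state, a fixed initial state and arbitrary time-dependent transitions read the tree stream of $x$. Fix a leaf $\ell$, and let $\sigma$ be the state just before it. For $\gamma>0$ and a $[0,1]$-valued function $\varphi$, put
\[
\Phi(x)=\E\big[\varphi(\sigma,g_\ell,g_\ell^\top x+\gamma)-\varphi(\sigma,g_\ell,g_\ell^\top x)\big],
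\]
where the expectation is over the subspaces and the vectors $g_1,\dots,g_L$. Then
\[
\norm{\Phi^\alpha}_{\R^k}\le\big((C_1m)^{(r+1)/2}\,\gamma/\sqrt k\big)^\alpha .
\]
\end{lemma}

The proof goes backwards through the stream. We first treat the final test, and then a completed subtree.

\begin{lemma}\label{lem:terminal}
Let $\dim V=k'\ge16\Delta$ and $\varphi:V\times\R\to[0,1]$. Put $\psi(g,y)=\varphi(g,y+\gamma)-\varphi(g,y)$ and $\Psi(x)=\E_{g\sim N(0,I_V)}\psi(g,g^\top x)$. Then $\norm{\Psi^\alpha}_V\le(C\gamma/\sqrt{k'})^\alpha$.
\end{lemma}
\begin{proof}
Identify $V$ with $\R^{k'}$ and let $G$ have independent standard Gaussian columns $g_1,\dots,g_\alpha$. Then $\Psi(x)^\alpha=\E_G\prod_i\psi(g_i,g_i^\top x)$.

Let $x\sim N(z,t^2I)$, fix $G$, and write $s=\sigma_{\min}(G)$. The Gaussian vector $G^\top x$ has covariance at least $t^2s^2I$. It can therefore be written as $y+ts\xi$, with $\xi\sim N(0,I_\alpha)$ independent of $y$. Given $y$, the factors $\psi(g_i,y_i+ts\xi_i)$ are independent. The mean of each is bounded in absolute value by the total variation distance between $N(0,t^2s^2)$ and $N(\gamma,t^2s^2)$, which is at most $\gamma/(ts)$. Thus $t^\alpha\E\Psi(x)^\alpha\le\gamma^\alpha\E s^{-\alpha}$, and \eqref{eq:negmoment} finishes the proof.
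\end{proof}

In the next lemma, a player sees $x$ exactly on a random subspace $W$ of codimension $\Delta$, and then writes $S$ bits. The unseen part of $x$ is shorter than $x$ by a factor of about $\sqrt{k'/\Delta}$. The lemma says that the player gains no more than this factor.

\begin{lemma}\label{lem:message}
Let $\dim V=k'\ge16\Delta$ and $S\le\Delta^2$. For $\sigma\in\{0,1\}^S$ let $h_\sigma:V\to[0,\infty)$ satisfy $\norm{h_\sigma}_V\le M$. Let $W\subset V$ be a uniformly random subspace of codimension $\Delta$, let $\pi(\sigma\mid W,y)$ be any probability kernel, and put
\[
H(x)=\E_W\sum_\sigma\pi(\sigma\mid W,P_Wx)\,h_\sigma(x).
\]
Then $\norm H_V\le(Ck'/\Delta)^{\alpha/2}M$.
\end{lemma}
\begin{proof}
We may take $M=1$. Replacing $h_\sigma$ by $x\mapsto t^\alpha h_\sigma(z+tx)$ preserves its norm, and the kernel can be changed accordingly. So it suffices to bound $\E H(x)$ for $x\sim N(0,I_V)$.

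Let $U$ be the orthogonal complement of $W$ in $V$, with standard Gaussian density $\phi_U$. Given $W$ and $P_Wx$, the vector $P_Ux$ has density $\phi_U$. Resampling it gives
\begin{equation}\label{eq:slice}
\E H(x)\le\E_{W,x}\max_\sigma\int_Uh_\sigma(x+w)\,\phi_U(P_Ux+w)\,dw .
\end{equation}

\emph{Step 1: a change of measure on $U$.} Identify $V$ with $\R^{k'}$, and let $B$ be a $k'\times\Delta$ standard Gaussian matrix. Let $\mathcal G$ be the event that all singular values of $B/\sqrt{k'}$ lie in $[\frac12,\frac32]$. As $k'\ge16\Delta\ge128$, we have $\Pr(\mathcal G)\ge1-2e^{-k'/32}\ge\frac12$. The event is invariant under rotations of $V$, so we may generate $U$ as the range of $B$ conditioned on $\mathcal G$.

For $B\in\mathcal G$ and $u\sim N(0,I_\Delta)$, the vector $6Bu/\sqrt{k'}$ is Gaussian on $U$ with standard deviation between $3$ and $9$ in every direction. Its density is at least $(2\pi)^{-\Delta/2}9^{-\Delta}e^{-\norm w^2/18}$. On the other hand, the inequality $\norm{v+w}^2\ge\norm w^2/5-\norm v^2/4$ gives
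\[
\phi_U(P_Ux+w)\le(2\pi)^{-\Delta/2}e^{\norm{P_Ux}^2/8}e^{-\norm w^2/10}.
\]
Put $R_\sigma(B,x)=\E_uh_\sigma(x+6Bu/\sqrt{k'})$. Insert the two density bounds in \eqref{eq:slice}, and remove the conditioning on $\mathcal G$ at the cost of a factor $2$. With $q=\Delta/4\ge2$, we get
\begin{equation}\label{eq:holder}
\E H(x)\le2\cdot9^\Delta\,\E_{B,x}\Big[e^{\norm{P_Ux}^2/8}\max_\sigma R_\sigma\Big]
\le2\cdot9^\Delta\,2^{\Delta/4}\Big(\sum_\sigma\E_{B,x}R_\sigma^q\Big)^{1/q}.
\end{equation}
The last step uses Cauchy--Schwarz, the identity $\E e^{\norm{P_Ux}^2/4}=2^{\Delta/2}$, and the fact that an $L^2$ norm is at most an $L^q$ norm.

\emph{Step 2: the $q$-th moment.} Fix $x$ and $\sigma$. For independent $u_1,\dots,u_q\sim N(0,I_\Delta)$,
\[
\E_BR_\sigma^q=\E_{u_1,\dots,u_q}\E_B\prod_{i=1}^qh_\sigma(x+6Bu_i/\sqrt{k'}).
\]
Let $\rho_i$ be the distance from $u_i$ to the span of $u_1,\dots,u_{i-1}$. Given all the $u$'s and $Bu_1,\dots,Bu_{i-1}$, the vector $Bu_i$ is Gaussian with covariance $\rho_i^2I_V$. We integrate out the factors in the order $i=q,\dots,1$, using $\norm{h_\sigma}_V\le1$ each time. This bounds the inner expectation by $\prod_i(6\rho_i/\sqrt{k'})^{-\alpha}$.

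The $\rho_i^2$ are independent $\chi^2$ variables, with $\nu_i=\Delta-i+1>3\Delta/4$ degrees of freedom. Hence
\[
\E\rho_i^{-\alpha}=\frac1{(\nu_i-2)(\nu_i-4)\cdots(\nu_i-\alpha)}\le(\Delta/4)^{-\alpha/2},
\]
and so $\E_BR_\sigma^q\le(k'/\Delta)^{\alpha q/2}$. Substituting in \eqref{eq:holder},
\[
\E H(x)\le2\cdot9^\Delta\,2^{\Delta/4}\,2^{S/q}\,(k'/\Delta)^{\alpha/2}.
\]
Since $S/q\le4\Delta$ and $\Delta=2\alpha$, the prefactor is at most $C^{\alpha/2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Let $\ell$ be the leaf $(i_1,\dots,i_m)$, and let $V_0\supset\dots\supset V_m$ be the spaces on the path to it. For fixed $x$, the stream before $\ell$ can be generated as follows. For $j=0,\dots,m-1$, perform $i_{j+1}$ subtree steps and then one descent step.
\begin{itemize}
\item A \emph{subtree step} draws a fresh subspace $W\subset V_j$ of codimension $\Delta$, generates the subtree below it, and feeds that subtree's pairs to the machine.
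\item A \emph{descent step} draws a fresh subspace $V_{j+1}\subset V_j$ and leaves the state unchanged.
\end{itemize}
There are $i_1+\dots+i_m\le r$ subtree steps. The pair consisting of the state and the current path space is a Markov chain.

At the end of the chain, for a state $\sigma$ and a space $V$, let $h_{\sigma,V}=\Psi^\alpha$ be the function that Lemma~\ref{lem:terminal} associates with $\varphi(\sigma,\cdot,\cdot)$. At each earlier step, let $h_{\sigma,V}(x)$ be the expected value of this final quantity when the chain is started from $(\sigma,V)$. It depends on $x$ only through $P_Vx$. We track $\sup_{\sigma,V}\norm{h_{\sigma,V}}_V$ backwards.

At the end, the supremum is at most $(C\gamma/\sqrt k)^\alpha$. Across a descent step, $h_{\sigma,V}$ is an average of functions $h_{\sigma,V'}\circ P_{V'}$, so the supremum does not increase. In a subtree step, all vectors $g$ lie in $W$, so $g^\top x=g^\top P_Wx$. For a given old state, the new state is therefore drawn from a kernel $\pi(\cdot\mid W,P_Wx)$. By Lemma~\ref{lem:message} and $k/\Delta\le64m$, the supremum grows by a factor of at most $(Cm)^{\alpha/2}$.

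The function $h$ at the start of the chain thus has $\norm h_{\R^k}\le(Cm)^{\alpha r/2}(C\gamma/\sqrt k)^\alpha$. Since $\alpha$ is even, Jensen's inequality gives $\Phi^\alpha\le h$ pointwise.
\end{proof}

From now on we take
\[
\gamma=\zeta\,(C_1m)^{-(r+1)/2},
\]
where $\zeta\le0.01$ is the absolute constant of Lemma~\ref{lem:advice} below. The main lemma then reads
\begin{equation}\label{eq:hidden}
\norm{\Phi^\alpha}_{\R^k}\le(\zeta/\sqrt k)^\alpha .
\end{equation}

\begin{lemma}[Choice of parameters]\label{lem:param}
Let $\eta\in(0,1)$ and let $K$ be large enough in terms of $\eta$. There are $m\le2(\ln K)^{3/\eta}$ and $r\ge1$ with
\[
K^{1-\eta}\le L\le K\qquad\text{and}\qquad10^5L\gamma^{-p}\le K^{(p+2)/2}.
\]
\end{lemma}
\begin{proof}
Since $L\le(m+1)^r$, there is an absolute constant $C_2\ge3$ such that $L\le(C_2m)^{r+1}$ and $10^5L\gamma^{-p}\le(C_2m)^{(r+1)(p+2)/2}$. Take $m=\lceil(\ln K)^{3/\eta}\rceil$ and $r=\lfloor\ln K/\ln(C_2m)\rfloor-1$. Then $(C_2m)^{r+1}\le K$, which gives both upper bounds.

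We have $r\le\ln K\le m^{\eta/3}$, so $L\ge(m/r)^r\ge m^{(1-\eta/3)r}$. For large $K$ we also have $m\ge(C_2m)^{1-\eta/3}$ and $(C_2m)^r\ge K/(C_2m)^2\ge K^{1-\eta/3}$. Hence $L\ge K^{(1-\eta/3)^3}\ge K^{1-\eta}$.
\end{proof}

\subsection{A new direction costs $\eps^{-\theta}$ labels}

The next lemma adapts the biased-coin argument behind the offline lower bounds~\cite{PPP21,MMWY}. The other rows pull the fitted value towards zero, and we choose the bias of the coin to cancel that pull. Making the pull negligible instead would lose a power of $\eps$ when $p<2$.

Let $\delta=2\eps$ if $p=1$ and $\delta=4\sqrt\eps$ otherwise, and let $N=\lceil100/\delta^2\rceil$. For $\eps\le10^{-4}$ we have $\delta\le0.1$ and $\delta^{-2}=\Theta(\eps^{-\theta})$.

\begin{lemma}\label{lem:coin}
Let a $\kappa$-admissible matrix contain $N$ copies of a row $a$, and let $A'$ consist of its other rows. Suppose that some $z$ satisfies $a^\top z=1$ and $\norm{A'z}_p^p\le N/10$. Then, with probability at least $0.9$, a $(\kappa,\eps)$-correct algorithm selects at least $1/(40\delta^2)$ of the copies.
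\end{lemma}
\begin{proof}
Let $\lambda=\min\{\norm{A'z}_p^p:a^\top z=1\}\le N/10$ and $\pi_0=\frac12+2^{p-2}\lambda/N\in[0.5,0.6]$. Draw a uniform sign $\omega$. Label the rows of $A'$ by $0$. Label each copy of $a$ independently by $3$ with probability $\pi_0+\omega\delta$, and by $1$ otherwise. Let $\hat\pi$ be the fraction of copies labelled $3$. The least loss of a vector $x$ with $a^\top x=y$ is the convex function
\[
f(y)=\lambda|y|^p+N\hat\pi|y-3|^p+N(1-\hat\pi)|y-1|^p .
\]
It satisfies $f(2)\le1.4N$ and $f'(2)=2pN(\pi_0-\hat\pi)$.

By Chebyshev's inequality, $|\hat\pi-\pi_0-\omega\delta|\le\delta/2$ with probability at least $0.99$. In that case $\omega f'(2)\le-\delta N$. If $p=1$, then $f$ is linear on $[1,3]$, so $\min f\le f(2)-2\eps N$. If $p>1$, then $f''\le5N$ on $[\frac32,\frac52]$, so
\[
f(2+\omega\delta/5)\le f(2)-\delta^2N/10=f(2)-1.6\eps N .
\]
In both cases $(1+\eps)\min f<f(2)$. By convexity, every $\tilde x$ satisfying \eqref{eq:goal} then has $\operatorname{sign}(a^\top\tilde x-2)=\omega$. So the algorithm identifies $\omega$ with probability at least $0.98$.

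Fixing the random string fixes the set of selected rows. One label contributes Kullback--Leibler divergence at most $20\delta^2$ between the two signs. If fewer than $1/(40\delta^2)$ copies are selected, Pinsker's inequality bounds the total variation distance by $\frac12$, and the guess is wrong with probability at least $\frac14$. Such random strings therefore have probability at most $0.08$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $k=d-1$ and $K=(\kappa/d)^{2p/(p+2)}$, and take $m,r$ from Lemma~\ref{lem:param}. Then $m\le2(\ln\kappa)^{3/\eta}$. If $C_\eta$ is large, the hypothesis on $S$ implies that $d$ is large, that $k\ge256m$, and that $S\le(k/64m)^2\le\Delta^2$.

Draw $x\sim N(0,I_k/k)$ and its tree stream. Define $\Lambda>0$ by $\Lambda^p=40d^{1-p/2}/(N\gamma^p)$. We use the following streams.
\begin{itemize}
\item The \emph{base stream} consists of the rows of $I_d$ followed, for $\ell=1,\dots,L$, by $N$ copies of $\Lambda(g_\ell,g_\ell^\top x)$.
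\item The \emph{$\ell$-th test stream} agrees with the base stream before leaf $\ell$ and ends with $N$ copies of $\Lambda(g_\ell,g_\ell^\top x+\gamma)$.
\end{itemize}
All are padded with zero rows to length $n$. This is possible because $d+LN\le\kappa\eps^{-\theta}$.

Let $\cE$ be the event that
\[
\norm x^2\le3\qquad\text{and}\qquad\sum_\ell\big(\norm{g_\ell}^2+(|g_\ell^\top x|+1)^2\big)^{p/2}\le400Ld^{p/2}.
\]
Each summand has mean at most $(4d)^{p/2}\le4d^{p/2}$. By Markov's inequality and the concentration of $\norm x$, we have $\Pr(\cE)\ge0.98$. On $\cE$, each of our streams satisfies
\[
\sum_t\norm{a_t}^p\le d+400N\Lambda^pLd^{p/2}\le10^5dL\gamma^{-p}\le d\,(\kappa/d)^p\le\kappa^p,
\]
so it is $\kappa$-admissible.

Fix $\ell$ and consider the test stream. The vector $z=(-x,1)/(\Lambda\gamma)$ has inner product $1$ with the test row. It is orthogonal to all other rows except those of $I_d$. On $\cE$,
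\[
\norm z_p^p\le4d^{1-p/2}/(\Lambda\gamma)^p=N/10,
\]
so Lemma~\ref{lem:coin} applies. Hence, with probability at least $0.9\cdot0.98\ge0.88$, at least $1/(40\delta^2)$ copies of the test row are selected.

Now fix the random string, and view the processing of $N$ copies as one transition. The selector becomes a machine as in Lemma~\ref{lem:main}. Let $\varphi(\sigma,g,y)$ indicate that, started in state $\sigma$ at the position of leaf $\ell$ and fed $N$ copies of $\Lambda(g,y)$, it selects at least $1/(40\delta^2)$ of them. Taking $z=0$ and $t=k^{-1/2}$ in the definition of the norm, \eqref{eq:hidden} gives
\[
|\E\Phi(x)|\le(\E\Phi(x)^\alpha)^{1/\alpha}\le\zeta\le0.01 .
\]
Average over the random string. With probability at least $0.88-0.01-0.02>\frac12$, the event $\cE$ holds and at least $1/(40\delta^2)$ rows of leaf $\ell$ are selected in the \emph{base} stream.

Summing over $\ell$, the expected number of selections in the base stream, counted only on $\cE$, is at least $L/(80\delta^2)$. Some fixed admissible stream therefore has at least this expected cost. Finally, $L\ge K^{1-\eta}\ge(\kappa/d)^{2p/(p+2)-\eta}$. \qed

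\section{The Effect of Feedback}

One update would defeat the stream above, because the solver soon knows $x$ and can send it. We therefore need many phases, each with a new hidden normal vector. That vector must also be orthogonal to the rows of all earlier phases, which the solver has seen. We achieve this by planting whole matrices of constraints in the earlier rows. When a phase starts, one random combination of these constraints is kept. Although the solver knows the matrix, it cannot know which combination will be needed.

The next lemma makes this precise. Its proof is a multi-instance argument of the kind used against preprocessing attacks in cryptography; see, e.g.,~\cite{CGLQ}.

\begin{lemma}\label{lem:advice}
There is an absolute constant $\zeta\in(0,0.01]$ with the following property. Let $X\in\R^{D\times k}$ have independent $N(0,1/k)$ entries, let $u$ be an independent uniform unit vector in $\R^D$, and let $S\le\alpha D$. Suppose that the functions $\Phi_{\sigma,u}:\R^k\to[-1,1]$, for $\sigma\in\{0,1\}^S$ and unit vectors $u$, all satisfy \eqref{eq:hidden}. Then every map $X\mapsto\sigma(X)$ satisfies
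\[
\E\,|\Phi_{\sigma(X),u}(X^\top u)|\le0.03 .
\]
\end{lemma}
\begin{proof}
Put $\xi=0.01$ and $q=\lceil D/2\rceil$. There is an absolute $c_0>0$ such that $u$ is within distance $c_0$ of any given subspace of dimension less than $q$ with probability at most $\xi/2$. To see this, write $u=g/\norm g$ with $g$ Gaussian. Apply Markov's inequality to $\norm g^2$, and apply $\Pr\{\chi^2_\nu\le s\nu\}\le(es)^{\nu/2}$ to the component of $g$ orthogonal to the subspace, for which $\nu\ge D/2$.

Fix $\sigma$, and call $u$ \emph{bad} for $X$ if $|\Phi_{\sigma,u}(X^\top u)|>\xi$. Let $u_1,\dots,u_q$ be independent copies of $u$. Let $\Omega$ be the event that each $u_j$ is bad and has distance $\rho_j\ge c_0$ from the span of its predecessors. If the bad vectors for $X$ have measure at least $\xi$, then $\Pr(\Omega\mid X)\ge(\xi/2)^q$.

On the other hand, fix $u_1,\dots,u_q$ with all $\rho_j\ge c_0$. Given $X^\top u_1,\dots,X^\top u_{j-1}$, the vector $X^\top u_j$ is Gaussian with covariance $\rho_j^2I/k$. By \eqref{eq:hidden} and Markov's inequality, $u_j$ is bad with conditional probability at most $(\zeta/(c_0\xi))^\alpha$. So $\Pr(\Omega)\le(\zeta/(c_0\xi))^{\alpha q}$.

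Choose $\zeta=c_0\xi^3/8$. Comparing the two bounds gives
\[
\Pr_X\{\text{the bad vectors have measure at least }\xi\}\le\big[(2/\xi)(\xi^2/8)^\alpha\big]^q\le\xi\,4^{-\alpha q}\le\xi\,2^{-S}.
\]
By a union bound over $\sigma$, the vector $u$ is bad for $\sigma(X)$ and $X$ with probability at most $2\xi$. The expectation is therefore at most $3\xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:feedback}]
Let $k=\lfloor d/2\rfloor$, $P=10(F+1)$, $D=\lfloor k/P\rfloor$ and $K=(\kappa/d^2)^{2p/(p+2)}$. Take $m,r$ from Lemma~\ref{lem:param}. For large $C_\eta$, the hypotheses imply that $d$ is large, $k\ge256m$, $P\le k$ and $S\le\Delta^2$. They also give $S\le k^2/(256mP)\le\alpha D$.

\emph{The streams.} For $i=1,\dots,P$, independently draw $X_i$ and $u_i$ as in Lemma~\ref{lem:advice}, and a tree as in Section~\ref{sec:tree}. Put $x_i=X_i^\top u_i$ and $\Lambda^p=16d^{1-p/2}/\gamma^p$. View $\R^k\times(\R^D)^P$ as a coordinate subspace of $\R^d$. The base stream consists of $I_d$ followed by $P$ phases. For each leaf vector $g$ of the $i$-th tree, phase $i$ contains the row
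\begin{equation}\label{eq:row}
\Lambda\big(g;\ 0,\dots,0,\ y\,u_i,\ X_{i+1}g,\dots,X_Pg\big),\qquad y=g^\top x_i,
\end{equation}
where $yu_i$ is in the $i$-th block. All labels are $0$.

The test stream $(i,\ell)$ agrees with the base stream before leaf $\ell$ of phase $i$. It ends with the row \eqref{eq:row} for $y=g^\top x_i+\gamma$, whose label is a uniform sign. All streams are padded with zero rows and labels, which is possible as $d+PL\le\kappa\le n$.

Let $\cE$ be the event that all $\norm{x_i}^2\le3$ and all these streams are $\kappa$-admissible. The first condition holds with probability at least $1-Pe^{-ck}\ge0.99$. The squared norm of \eqref{eq:row}, with $y$ replaced by $|y|+1$, has mean at most $4d\Lambda^2$. By Markov's inequality, with probability at least $0.99$ all the streams satisfy
\[
\sum_t\norm{a_t}^p\le d+400PLd^{p/2}\Lambda^p\le10^5d^2L\gamma^{-p}\le\kappa^p .
\]
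So $\Pr(\cE)\ge0.98$.

\emph{The test row must be selected.} Consider $z_i=(-x_i;\,0,\dots,0,u_i,0,\dots,0)/(\Lambda\gamma)$. It is orthogonal to the base rows of phase $i$. It is also orthogonal to the rows of all earlier phases, whose $i$-th block is $\Lambda X_ig$. Its inner product with the test row is $1$. On $\cE$, the optimal loss is thus at most $\norm{z_i}_p^p\le\frac14$.

If the test row is not selected, the output does not depend on its label, and has loss at least $1$ for one of the two signs. Correctness therefore forces the test row to be selected with probability at least $0.98\Pr(\cE)\ge0.96$.

\emph{Between updates it looks like a base row.} Let $\sigma_i$ be the state in which the selector reads the first row of phase $i$. Let the \emph{shadow selector} start from $\sigma_i$ and receive no further updates.

Condition on all the randomness except $X_i$, $u_i$ and the $i$-th tree with its leaf vectors. Then $\sigma_i$ is a function of $X_i$ alone. For a fixed initial state $\sigma$ and a fixed $u_i=u$, the row \eqref{eq:row} is a fixed function of $(g,y)$. So the shadow selector is a machine reading the tree stream of $x_i$. Let $\varphi$ be its decision at leaf $\ell$. Lemma~\ref{lem:main} gives functions $\Phi_{\sigma,u}$ satisfying \eqref{eq:hidden}. By Lemma~\ref{lem:advice}, the probabilities that the shadow selects the test row and the base row differ by at most $0.03$.

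\emph{Counting.} Let $f_i$ be the probability that, on the base stream, an update occurs between two rows of phase $i$. Then $\sum_if_i\le F$. The state of the real selector before position $(i,\ell)$ is the same in the base and test streams. It equals the state of the shadow except with probability $f_i$. Passing from the real selector to the shadow and back,
\[
\Pr\{\cE\text{ holds and base row }(i,\ell)\text{ is selected}\}\ge0.96-2f_i-0.03-0.02 .
\]
The sum over all $(i,\ell)$ is at least $L(0.91P-2F)\ge L\ge K^{1-\eta}$. Some fixed admissible stream has at least this expected cost.
\end{proof}

\section{Conclusion}

A logarithmic dependence on the condition number in online active regression requires that nearly $d^2$ bits be stored by the selector or sent to it. Below this threshold, the exponent of $\kappa$ is $2p/(p+2)$ for every $p\in[1,2]$, and nearly linear memory attains it.

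Our bounds leave open the exact power of $d$ in the label complexity and the logarithmic factors in the threshold. The dependence on $\eps$ is settled only for selectors that receive neither labels nor updates. For $p>2$, the weights of Algorithm~\ref{alg:selector} are no longer shown to dominate the Lewis weights, and we do not know the right exponent.

\begin{thebibliography}{99}\small
\bibitem{Ach} D.~Achlioptas. Database-friendly random projections: Johnson--Lindenstrauss with binary coins. \emph{J. Comput. Syst. Sci.}, 2003.
\bibitem{Bla} M.~Blanchard. Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. arXiv:2404.06720, 2024.
\bibitem{BDM} V.~Braverman, P.~Drineas, C.~Musco, C.~Musco, J.~Upadhyay, D.~P. Woodruff and S.~Zhou. Near optimal linear algebra in the online and sliding window models. \emph{FOCS}, 2020.
\bibitem{RND} Y.~Burda, H.~Edwards, A.~Storkey and O.~Klimov. Exploration by random network distillation. \emph{ICLR}, 2019.
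\bibitem{CLW} N.~Cesa-Bianchi, P.~M. Long and M.~K. Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. \emph{IEEE Trans. Neural Networks}, 1996.
\bibitem{CLS} C.~Chen, Y.~Li and Y.~Sun. Online active regression. \emph{ICML}, 2022. Full version: arXiv:2207.05945.
\bibitem{CD21} X.~Chen and M.~Derezi\'nski. Query complexity of least absolute deviation regression via robust uniform convergence. \emph{COLT}, 2021.
\bibitem{CP19} X.~Chen and E.~Price. Active regression via linear-sample sparsification. \emph{COLT}, 2019.
\bibitem{CGLQ} K.-M. Chung, S.~Guo, Q.~Liu and L.~Qian. Tight quantum time-space tradeoffs for function inversion. \emph{FOCS}, 2020.
\bibitem{CW09} K.~L. Clarkson and D.~P. Woodruff. Numerical linear algebra in the streaming model. \emph{STOC}, 2009.
\bibitem{CMP} M.~B. Cohen, C.~Musco and J.~Pachocki. Online row sampling. \emph{Theory of Computing}, 2020.
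\bibitem{CP15} M.~B. Cohen and R.~Peng. $\ell_p$ row sampling by Lewis weights. \emph{STOC}, 2015.
\bibitem{DKS} Y.~Dagan, G.~Kur and O.~Shamir. Space lower bounds for linear prediction in the streaming model. \emph{COLT}, 2019.
\bibitem{DS} K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
\bibitem{DMMS} P.~Drineas, M.~W. Mahoney, S.~Muthukrishnan and T.~Sarl\'os. Faster least squares approximation. \emph{Numer. Math.}, 2011.
\bibitem{GKPZZ} G.~Goranci, R.~Kyng, M.~Probst Gutenberg, Y.~Zhao and G.~Z\"ocklein. An online sparsification algorithm from the book. arXiv:2607.23098, 2026.
\bibitem{HMT} N.~Halko, P.-G. Martinsson and J.~A. Tropp. Finding structure with randomness. \emph{SIAM Review}, 2011.
\bibitem{JPW} S.~Jiang, B.~Peng and O.~Weinstein. The complexity of dynamic least-squares regression. arXiv:2201.00228, 2022.
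\bibitem{MMWY} C.~Musco, C.~Musco, D.~P. Woodruff and T.~Yasuda. Active linear regression for $\ell_p$ norms and beyond. \emph{FOCS}, 2022.
\bibitem{OAI} OpenAI. Memory and precision in noiseless Gaussian regression; Posterior replicas and conditional information in Gaussian regression; and companion preprints. \url{github.com/openai/math}, 2026.
\bibitem{PPP21} A.~Parulekar, A.~Parulekar and E.~Price. L1 regression with Lewis weights subsampling. \emph{APPROX/RANDOM}, 2021.
\bibitem{Raz} R.~Raz. Fast learning requires good memory: a time-space lower bound for parity learning. \emph{FOCS}, 2016.
\bibitem{SSV} V.~Sharan, A.~Sidford and G.~Valiant. Memory-sample tradeoffs for linear regression with small error. \emph{STOC}, 2019.
\bibitem{WY23} D.~P. Woodruff and T.~Yasuda. Online Lewis weight sampling. \emph{SODA}, 2023. arXiv:2207.08268.
\bibitem{WY24} D.~P. Woodruff and T.~Yasuda. Coresets for multiple $\ell_p$ regression. \emph{ICML}, 2024.
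\bibitem{YB} J.~Yu and M.~Blanchard. Exponential memory/query-complexity tradeoffs in high-accuracy feasibility problems. arXiv:2611.29320, 2026.
\end{thebibliography}

\end{document}
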